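# ON THE DECAY RATE OF THE ASYMPTOTIC VARIANCE OF DRIFT ACCELERATED DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case asymptotic variance of a diffusion accelerated by a drift $cb$ is known to vanish as $c\to\infty$ exactly when $b$ has no nonconstant $H^1$ first integral. We quantify this criterion for smooth drifts on closed manifolds. For a generic drift on an oriented surface and $0<a<1$, the variance is $O(c^{-a})$ if and only if $\operatorname{Var}(u)\le C\|\nabla u\|_{L^2}^{2-2a}\|b\cdot\nabla u\|_{L^1}^{a}$ for all $u$ with values in $[0,1]$. For such drifts the exponent cannot exceed $2/3$. The order $c^{-2/3}$ is attained by some drift in every positive genus. In arbitrary dimension the inequality remains necessary, and it implies the rate $c^{-a/(2-a)}$.

## INTRODUCTION

A Langevin sampler can be improved by adding a drift $cb$ which preserves its equilibrium. Franke, Hwang, Ouled Said and Pai (2021) showed that the asymptotic variance tends to zero uniformly on the unit ball of $\mathcal L^2$ if and only if the kernel of $b\cdot\nabla$ contains no nonconstant $H^1$ function (see [11]). Sznitman and Widmayer (2026) obtained the same criterion for the relaxation time of averages (see [18]). Both proofs rest on compactness and give no rate.

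We measure how nearly $b$ has a first integral by a variational quantity $\Phi(c)$, which involves only the Dirichlet energy of a test function $u$ and the $L^1$ norm of $b\cdot\nabla u$. On any closed manifold, $\Phi$ yields upper and lower bounds which contain the criterion of [11] and characterize polynomial decay.

Our main result, Theorem 2.8, concerns closed oriented surfaces. It applies to every drift with nondegenerate zeros and no heteroclinic orbit, and to every drift coming from a holomorphic one-form. It states that the relaxation time of averages is comparable to $\Phi(c)$ for all $c\ge1$. No Diophantine, mixing or ergodicity assumption is made, and no logarithm is lost. For these drifts we obtain a necessary and sufficient condition for each rate $c^{-a}$, $0<a<1$, of the variance, and we determine which exponents occur. Diffusions on $\mathbb R^d$ are not treated.

## 1. MATHEMATICAL SETTING

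Let $M$ be a closed connected Riemannian manifold, $U$ a smooth function such that $\pi=e^{-U}\mathrm{vol}$ is a probability measure, and $b$ a smooth vector field with $\operatorname{div}(be^{-U})=0$. Let $\mathcal H$ be the space of real mean zero functions in $\mathcal L^2(\pi)$, with norm $\|\cdot\|$, and let $\mathcal H^1=\mathcal H\cap H^1(M)$. Put
$$L=\Delta-\nabla U\cdot\nabla,\qquad L_{cb}=L+cb\cdot\nabla,\qquad \mathcal E(u)=\int|\nabla u|^2d\pi .$$
For $f\in\mathcal H$ the equation $L_{cb}g=-f$ has a unique solution $g\in\mathcal H$, and the asymptotic variance of $f$ is $\sigma^2_{cb}(f)=2\langle f,g\rangle=2\mathcal E(g)$. We study
$$V(c)=\sup_{\|f\|\le1}\sigma_{cb}^2(f),\qquad \tau(c)=\|L_{cb}^{-1}\|_{\mathcal H\to\mathcal H},\qquad \Phi(c)=\sup_{u}\frac{\operatorname{Var}_\pi(u)}{\mathcal E(u)+c\int|b\cdot\nabla u|\,d\pi},$$
where $u$ runs over the nonconstant functions in $H^1(M)$ with values in $[0,1]$. All three are bounded on $[0,\infty)$ by the Poincaré inequality. The symbols $\lesssim$ and $\asymp$ hide constants which may depend on $M,U,b$, but not on $c$.

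The limit of $\sigma^2_{cb}(f)$ for fixed $f$ was found by Hwang, Normand and Wu (2015) and by Duncan, Lelièvre and Pavliotis (2016) (see [13] and [8]). The theorem of [11] reads
$$V(c)\to0\iff\mathcal H^1\cap\ker(b\cdot\nabla)=\{0\}.$$
The number $1/\tau$ is the singular value gap of Chatterjee (2025), and $\tau$ is the relaxation time of averages up to universal factors (see [5], [9] and [20]). Huang, Mao and Wang gave exact minimax formulas for the variance (see [12]). Upper bounds for relaxation times under a mixing rate for the flow were proved in [7], [10] and [19]. Flows with a global stream function were studied in [3]. They have first integrals, so $V$ does not tend to zero for them.

**Remark 1 :** For a constant drift on the circle, $V(c)\asymp c^{-2}$ and $\tau(c)\asymp c^{-1}$ (see [20]). So $V$ and $\tau$ need not be comparable at each $c$, and we do not claim this on surfaces either. Inequality (1) below shows that they obey the same bounds $O(c^{-a})$ for $a<1$.

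## 2. MAIN RESULTS

### 2.1. The case of arbitrary dimension.

The next proof uses the spectral representation of [2] and [13], Maz'ya's truncation method [17], and a commutator estimate as in [7] and [18]. The lower bound in (2) extends the testing against exact first integrals in [1], [6] and [18]. The first inequality in (1) is well known.

**Theorem 2.1.** *Let $K$ be the supremum norm of the symmetric part of $\nabla b$. There is an absolute constant $C$ such that for $0<t\le c$,*
$$V(c)\le2\tau(c)\le\frac1c\int_0^cV(s)\,ds,\tag{1}$$
$$\frac18\Phi(c)\le\tau(c)\le C\Big(\Phi(t)+\frac{Kt^2}{c}\Phi(t)^2\Big).\tag{2}$$

*Proof.* Write $X=b\cdot\nabla$, $S=-L$ and $S^{-1/2}XS^{-1/2}=iT$. The operator $T$ is bounded and self-adjoint on the complexification of $\mathcal H$, and $-L_{cb}^{-1}=S^{-1/2}(1-icT)^{-1}S^{-1/2}$. If $\mu_f$ is the spectral measure of $S^{-1/2}f$, then
$$\sigma^2_{cb}(f)=2\int\frac{\mu_f(dy)}{1+c^2y^2},\qquad|\langle f',L_{cb}^{-1}f\rangle|^2\le\int\frac{\mu_f(dy)}{\sqrt{1+c^2y^2}}\int\frac{\mu_{f'}(dy)}{\sqrt{1+c^2y^2}}.$$
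In particular $V$ is nonincreasing. The bound $V\le2\tau$ is the Cauchy–Schwarz inequality. The rest of (1) follows from
$$\frac1{\sqrt{1+c^2y^2}}\le\frac{\arctan(cy)}{cy}=\frac1c\int_0^c\frac{ds}{1+s^2y^2}.$$

Next let $0\le u\le1$, $f=u-\pi(u)$, $\lambda=1/(2\tau(c))$ and $g=\lambda(\lambda-L_{cb})^{-1}f$. The maximum principle gives $|g|\le1$. From $\lambda\|g\|^2+\mathcal E(g)=\lambda\langle f,g\rangle$ we get $\mathcal E(g)\le\lambda\|f\|^2/4$ and $\|f-g\|\le\|f\|$. Since $-L_{cb}g=\lambda(f-g)$, it follows that $\|g\|\le\|f\|/2$. Hence
$$\frac\lambda2\|f\|^2\le\lambda\langle f,f-g\rangle=\mathcal E(u,g)+c\langle Xu,g\rangle\le\mathcal E(u)+\frac\lambda4\|f\|^2+c\int|Xu|\,d\pi .$$
This proves $\Phi\le8\tau$.

Finally let $f$ be smooth, let $L_{cb}g=-f$, and let $h$ be $g$ minus a median of $g$. For $j\in\mathbb Z$ the function $u_j=\min(1,(2^{-j}h-1)_+)$ has variance at least $\pi(h\ge2^{j+1})/2$. Therefore
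$$4^j\pi(h\ge2^{j+1})\le2\Phi(t)\int_{\{2^j<h<2^{j+1}\}}\big(|\nabla h|^2+t|h||Xh|\big)d\pi .$$
We sum over $j$, do the same for $-h$, and apply Young's inequality to obtain
$$\|g\|^2\le\|h\|^2\le C\big(\Phi(t)\mathcal E(g)+t^2\Phi(t)^2\|Xg\|^2\big).$$
Now $\mathcal E(g,Xg)=\int\nabla b(\nabla g,\nabla g)\,d\pi\le K\mathcal E(g)$. Multiplying the Poisson equation by $Xg$ thus gives $\|Xg\|^2\le c^{-2}\|f\|^2+2Kc^{-1}\mathcal E(g)$. Since $\mathcal E(g)\le\|f\|\|g\|$ and $t\le c$, the upper bound in (2) follows. $\square$

For $0<a<1$ consider the inequality
$$\operatorname{Var}_\pi(u)\le C\,\mathcal E(u)^{1-a}\Big(\int|b\cdot\nabla u|\,d\pi\Big)^{a}\quad\text{for all }u\in H^1(M)\text{ with }0\le u\le1.\tag{$I_a$}$$
Optimization in $c$ and Young's inequality show that $(I_a)$ holds for some $C$ if and only if $\Phi(c)=O(c^{-a})$.

**Corollary 2.2.** *For $0<a<1$,*
$$V(c)=O(c^{-a})\ \Longrightarrow\ (I_a)\ \Longrightarrow\ V(c)=O(c^{-a/(2-a)}).$$
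*In particular, $V$ decays at some polynomial rate if and only if $(I_a)$ holds for some $a$.*

*Proof.* Use (1) and (2), with $t=c^{1/(2-a)}$ for the second implication. $\square$

**Remark 2 :** Theorem 2.1 also shows that $V\to0$ if and only if $\Phi\to0$. A nonconstant $H^1$ first integral, suitably truncated, bounds $\Phi$ from below. Conversely, if $\inf\Phi>0$, the centered and normalized near-maximizers are bounded in $\mathcal H^1$ and accumulate at a nonzero first integral. This recovers the theorem of [11] on closed manifolds.

### 2.2. The case of surfaces.

We now close the gap between the two exponents of Corollary 2.2 when $M$ is an oriented surface. Regard $\pi$ as an area form. Then $\alpha=\pi(b,\cdot)$ is a closed one-form. We assume one of the following conditions.

**(S1)** The zeros of $b$ are nondegenerate, and no orbit joins two different zeros.

**(S2)** $\alpha=\operatorname{Im}\omega$, where $\omega\neq0$ is a holomorphic one-form for some complex structure on the oriented smooth surface $M$.

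The complex structure need not be related to the metric. Condition (S1) is Baire generic, since for a generic closed form the zeros are nondegenerate and the countably many integrals along paths between different zeros do not vanish.

The following reduction is classical. The construction of $\omega$ is that of Calabi [4].

**Lemma 2.3.** *Under (S1), either $b$ has a smooth nonconstant first integral or (S2) holds.*

*Proof.* Near a periodic orbit $\alpha=d\psi$, and a bump function of $\psi$ extends by zero to a first integral. Suppose there is no periodic orbit. Then all zeros are saddles. There is no homoclinic loop, since on one side of such a loop the nearby orbits are periodic. By Maier's theorem [15], an area preserving flow with only nondegenerate saddles, no periodic orbit and no orbit connecting saddles has all its nonconstant orbits dense. Hence every regular point lies on a closed transversal $\gamma$.

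In flow coordinates $\gamma\times(-\varepsilon,\varepsilon)$ let $\beta_\gamma=\chi(t)dt$, with $\chi\ge0$ a bump function. This form is closed, and $\beta_\gamma(b)\ge0$, strictly on $\gamma$. Near each zero choose an oriented chart with $\alpha=d\operatorname{Im}z^2$, and let $\beta_0$ be an exact form equal to $d\operatorname{Re}z^2$ near the zeros. By compactness, adding to $\beta_0$ large multiples of finitely many $\beta_\gamma$ gives a closed form $\beta$ with $\beta\wedge\alpha>0$ off the zeros. The primitives of $\omega=\beta+i\alpha$, together with the charts $z$, form a complex atlas. $\square$

From now until Proposition 2.7 we assume (S2) and take $c$ large. We use the standard flat geometry of $\omega$ (see [21]).

Let $\Sigma$ be the set of zeros of $\omega$, or a single point if there is no zero. Off $\Sigma$ write $\omega=dx+i\,dy$, $m=dx\,dy$ and $\pi=\varrho m$. Then $b=\varrho^{-1}\partial_x$. Near a point of $\Sigma$ we have $\omega=d(z^k)$ and $\varrho\asymp|z|^{2-2k}$. Thus $\varrho\gtrsim1$, and $\varrho$ varies by a bounded factor on any flat disc whose radius is at most half the flat distance from its center to $\Sigma$.

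Gradients now refer to the flat metric. By conformal invariance, $\mathcal E(u)=\int A\nabla u\cdot\nabla u\,dm$ with $A$ bounded and uniformly elliptic. The denominator in $\Phi$ is therefore comparable to $\int(|\nabla u|^2+c|\partial_xu|)\,dm$, and the Poisson equation becomes
$$\operatorname{div}F+c\,\partial_xg=-f\varrho,\qquad F=A\nabla g.\tag{3}$$

*A distance adapted to (3).* For $v\in\mathbb R^2$ put
$$[v]=\max\big(\sqrt{|v_1|/c},\,|v_2|\big),\qquad R(t)=\{v:[v]<t\}.$$
This gauge is subadditive, and the rectangle $R(t)$ has area $4ct^3$. The holonomy of a straight segment is the integral of $\omega$ along it. Let $d(p,q)$ be the infimum of $\sum[v^{(i)}]$ over broken lines from $p$ to $q$ with holonomies $v^{(i)}$. Write $B(p,t)$ for the open balls of this distance, and put $r(p)=d(p,\Sigma)$.

For $p\notin\Sigma$, following rays from $p$ defines a local translation $\iota_p:R(r(p))\to M\setminus\Sigma$. Lifting broken lines shows that $B(p,t)=\iota_p(R(t))$ for $t\le r(p)$, and that a single segment of gauge $r(p)$ joins $p$ to $\Sigma$.

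Call $v\in R(r(p))$ a *period* at $p$ if $\iota_p(v)=p$, and let $n_p(t)\geq 1$ count the periods in $R(t)$. If $\iota_p(z+v)=\iota_p(z)$ for one $z$, the same holds wherever both sides are defined, by convexity. For $t\le r(p)/2$ and $h\ge0$ this gives
$$\int_{R(t)}h\circ\iota_p\le n_p(2t)\int_{B(p,t)}h\,dm,\qquad n_p(t)\int_{B(p,t)}h\,dm\le\int_{R(2t)}h\circ\iota_p.\tag{4}$$
Covering $R(2t)$ by boundedly many translates of $R(t/2)$ shows that $n_p(2t)\lesssim n_p(t)$. Consequently
$$m(B(p,t))\asymp ct^3/n_p(t),\qquad t\le r(p)/2,\tag{5}$$
and $m$ is doubling on these balls.

Moreover, *two periods at $p$ with $[v]+[v']<r(p)$ are parallel.* Otherwise $\iota_p$ would induce an open map from a compact torus to the connected noncompact space $M\setminus\Sigma$.

*Cells.* We use a Whitney covering, as in Jerison's proof of the Poincaré inequality [14]. Let $\delta=10^{-3}$ and $s(p)=\delta r(p)$. Choose a maximal subset of $\{s\ge1/c\}$ whose distinct points satisfy $d(p,p')\ge\min(s(p),s(p'))$. The balls $B(p,s(p))$ centered at these points are the *regular cells*. The balls $B(\xi,1/(\delta c))$, $\xi\in\Sigma$, are the *singular cells*. The cells cover $M$.

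For a cell $B$ of radius $s=s_B$, let $kB$ be the concentric ball of radius $ks$, and define the weight
$$w_B=m(B)/s^2 .$$
Put $n_B=n_p(s)$ for a regular cell and $n_B=1$ for a singular one. In both cases $w_B\asymp cs/n_B$ and $cs\ge1$. Two cells are *neighbors* if $2B\cap2B'\ne\emptyset$.

If $n_B>1$, the periods in $R(s)$ are multiples of the holonomy $v$ of a simple closed geodesic through the center. Then $n_B\asymp\min(cs^2/|v_1|,s/|v_2|)$, so
$$w_B\asymp|v_1|/s+c|v_2|.\tag{6}$$
Every point of $5B$ lies on a parallel closed geodesic. Thus $5B$ lies in one maximal flat cylinder of $M\setminus\Sigma$, which we call the cylinder of $B$. We call $B$ a *transport cell* if $n_B>1$ and $|v_1|\le c|v_2|s$.

**Lemma 2.4.** *Uniformly in $c$ and $t>0$ the following statements hold :*

- i) *There are $O(1)$ cells with radius in $[t,2t]$.*
- ii) *If $20B$ meets $20B'$, then $s_B\asymp s_{B'}$ and $w_B\asymp w_{B'}$. Given $B$, there are $O(1)$ such $B'$.*
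- iii) *$\pi(M\setminus2B)\gtrsim1$ for every cell $B$.*
- iv) *Only $O(1)$ cylinders occur, and neighboring transport cells have the same cylinder.*
- v) *There are $O(1)$ non-transport cells with weight in $[t,2t]$.*

*Proof.* i) Each regular center $p$ is the end of a segment issuing from $\Sigma$, with holonomy $z_p$ and $[z_p]=r(p)\le2t/\delta$. Sort these segments according to the finitely many closed quadrants at points of $\Sigma$. Suppose that $p\neq p'$ belong to the same quadrant and $[z_{p'}-z_p]<t$. Apply $\iota_p$ to the triangle with vertices $-z_p$, $0$ and $z_{p'}-z_p$. One side is mapped to the segment leading to $p'$, so $p'=\iota_p(z_{p'}-z_p)$. This contradicts $d(p,p')\ge t$. The holonomies in one quadrant are thus $t$-separated, and there are $O(1)$ of them.

ii) The radii are comparable because $r$ is 1-Lipschitz for $d$. For two regular cells the weights are comparable by doubling. If one cell is singular, both radii are of order $1/c$. The lengths of closed geodesics are bounded below, so then $n_B=n_{B'}=1$ and both weights are of order one. The count follows from i).

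iii) This is clear for singular cells. For a regular cell, follow the segment from its center $p$ towards $\Sigma$ until the first point $p'$ with $r(p')=r(p)/2$. Boundedly many applications of doubling give $m(B(p',s))\gtrsim m(2B)$. These two balls are disjoint, so $m(M\setminus2B)\gtrsim1$. Now use $\varrho\gtrsim1$.

iv) If the closed geodesics of two cells meet at $q$, their holonomies are periods at $q$ of gauge at most $r(q)/999$. They are parallel, so the geodesics coincide. Disjoint closed geodesics in different maximal cylinders are not isotopic in $M\setminus\Sigma$. The topology of this surface therefore bounds the number of cylinders. If two transport cells are neighbors, the center of $B'$ lies in $5B$. Both holonomies are periods there, hence parallel, and the cylinders agree.

v) Such a cell has $w_B\asymp cs_B$, or $w_B\asymp|v_1|/s_B$ for one of $O(1)$ vectors $v$. Apply i). $\square$

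For a family $\mathcal Y$ of cells, let $\pi(\mathcal Y)$ be the measure of its union and $w(\mathcal Y)$ the sum of its weights. Let $\partial\mathcal Y$ consist of the cells, in $\mathcal Y$ or in the complementary family $\mathcal Y^c$, which have a neighbor in the other family. Let $\Psi=\Psi(c)$ be the least constant such that
$$\min\big(\pi(\mathcal Y),\pi(\mathcal Y^c)\big)\le\Psi\,w(\partial\mathcal Y)\quad\text{for all }\mathcal Y.\tag{7}$$
Taking $\mathcal Y=\{B\}$ and using Lemma 2.4 ii) and iii), we get $\pi(B)\lesssim\Psi w_B$. Covering $6B$ by cells then gives
$$\pi(6B)\lesssim\Psi w_B.\tag{8}$$

**Lemma 2.5.** *We have $\Psi\lesssim\Phi(c)$.*

*Proof.* For $t\geq 1/c$ the cutoff $\beta_t(z)=\min(1,(2-[z]/t)_+)$ satisfies
$$|\nabla\beta_t|^2+c|\partial_x\beta_t|\lesssim t^{-2}.\tag{9}$$
For a cell $B=B(p,s)$ put $\chi_B=\min(1,(2-d(p,\cdot)/s)_+)$. In flat charts this is a maximum of translates of $\beta_s$, so $\int(|\nabla\chi_B|^2+c|\partial_x\chi_B|)\,dm\lesssim w_B$. By Lemma 2.4 iii), $\pi(B)\lesssim\operatorname{Var}_\pi(\chi_B)\lesssim\Phi w_B$.

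Now let $u=\max_{B\in\mathcal Y}\chi_B$. It equals one on the cells of $\mathcal Y$ and zero on those of $\mathcal Y^c\setminus\partial\mathcal Y$. Where $0<u<1$, only cells of $\partial\mathcal Y$ contribute to the maximum. Therefore
$$\min\big(\pi(\mathcal Y),\pi(\mathcal Y^c)\big)\le4\operatorname{Var}_\pi(u)+\pi(\partial\mathcal Y)\lesssim\Phi\,w(\partial\mathcal Y).\qquad\square$$

Fix a smooth $f\in\mathcal H$ and the solution $g\in\mathcal H$ of (3). Define the measure $e=|\nabla g|^2m+\Psi f^2\pi$, and put $E=e(M)$.

**Lemma 2.6.** *There are numbers $g_B$ such that*
$$\int_{3B}(g-g_B)^2dm\lesssim s_B^2\,e(6B),\qquad\int_B(g-g_B)^2d\pi\lesssim\Psi\,e(6B).\tag{10}$$
*Moreover, let $\mathcal T$ be the family of transport cells of a cylinder with holonomy $v$, and put $w=c|v_2|$. Then*
$$\sum_{B\in\mathcal T}\pi(B)\lesssim\Psi w,\qquad w\,(g_B-g_{B'})^2\lesssim E\quad\text{for all }B,B'\in\mathcal T.\tag{11}$$

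*Proof.* *Step 1: singular cells.* In the chart with $\omega=d(z^k)$, the set $3B$ is the dilate by $c^{-1/k}$ of a fixed Lipschitz domain. On it, $\pi$ has density of order one and $m$ has density $O(c^{2/k-2})$. Also $c^{-2/k}\asymp\pi(B)\lesssim\Psi$. So (10) follows from the usual Poincaré inequality.

*Step 2: regular cells.* Pull everything back to $R=R(6s)$. By (4) and (8),
$$Q:=\int_R\big(|\nabla g|^2+\Psi f^2\varrho\big)\lesssim n_B\,e(6B),\qquad\int_R\varrho\lesssim n_B\,\pi(6B)\lesssim\Psi cs.$$
Let $\zeta(y)$ be a standard bump of integral one at scale $s$, and put $h(x)=\int(g+F_1/c)\zeta\,dy$. By (3), $ch'=\int(F_2\zeta'-f\varrho\zeta)\,dy$. Hence
$$\operatorname{osc}h\lesssim\frac1{cs^2}\int_R|\nabla g|+\frac1{cs}\int_R|f|\varrho\lesssim\Big(\frac{Q}{cs}\Big)^{1/2}.$$
The Poincaré inequality in $y$ and the bound $1/c\le s$ give $\int_R(g-h)^2\lesssim s^2Q$. With $g_B=h(0)$ and $G=g-g_B$ we conclude that $\int_RG^2\lesssim s^2Q$. By (4) this is the first part of (10).

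Points of $6B$ have flat distance at least $100s$ from $\Sigma$. Thus $\varrho(x,y)\asymp\varrho_0(x):=\varrho(x,0)$ on $R$, and $\varrho_0$ varies by a bounded factor on intervals of length $s$. Set
$$\Theta(x)=\frac1c\int_{-36cs^2}^x\varrho_0 .$$
The bound on $\int_R\varrho$ gives $0\le\Theta\lesssim\Psi$ and $\sup\varrho_0\lesssim c\Psi/s\le c^2\Psi$. Test (3) with $G\beta^2\Theta$, where $\beta=\beta_{2s}$. The drift term equals
$$-\tfrac12\int_RG^2\big(\beta^2\varrho_0+c\,\Theta\,\partial_x\beta^2\big).$$
Using (9), we find for $J=\int_RG^2\beta^2\varrho_0$ that
$$J\lesssim\Psi\int_R\big(|\nabla g|^2+s^{-2}G^2\big)+\int_R\big(c^{-1}|\nabla g|+\Psi|f|\big)|G|\beta^2\varrho_0\lesssim\Psi Q+(\Psi QJ)^{1/2}.$$
So $J\lesssim\Psi Q$. Since $\beta=1$ on $R(2s)$, (4) gives the second part of (10).

*Step 3: the mass of $\mathcal T$.* By (6), all cells of $\mathcal T$ have weight of order $w$. Let $\mathcal Y_t=\{B\in\mathcal T:s_B\ge t\}$. A neighbor of $\mathcal Y_t$ outside $\mathcal Y_t$ is either a cell of $\mathcal T$ with radius of order $t$, or a non-transport cell with weight of order $w$. Lemma 2.4 gives $w(\partial\mathcal Y_t)\lesssim w$. By (7), $\pi(\mathcal Y_t)$ lies within $O(\Psi w)$ of $0$ or of $1$.

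This measure vanishes for large $t$, and it grows by $O(\Psi w)$ when $t$ is halved. If $\Psi w$ is below a small constant, it therefore stays $O(\Psi w)$ for all $t$. Otherwise the same bound is trivial. Bounded overlap of the cells gives the first part of (11).

*Step 4: the oscillation on $\mathcal T$.* On the cylinder define a height $\eta$ by $d\eta=v_1dy-v_2dx$. The $m$-measure of a subcylinder equals the length of its interval of heights. For $B\in\mathcal T$, let $Z_B$ be the subcylinder swept out by the closed geodesics meeting $B$. Then $B\subset Z_B\subset2B$, so $m(Z_B)\asymp s^2w$.

Let $\varphi_B$ be $0$ below $Z_B$, $1$ above $Z_B$, and affine in $\eta$ on $Z_B$. Since $|v|\le2ws$ for a transport cell,
$$\int|\nabla\varphi_B|^2dm=\frac{|v|^2}{m(Z_B)}\lesssim w,\qquad\partial_x\varphi_B=-\frac{v_2}{m(Z_B)}\mathbf 1_{Z_B}.$$
The function $\varphi=\varphi_B-\varphi_{B'}$ extends by zero to a Lipschitz function on $M$ with $|\varphi|\le1$. Outside $3B\cup3B'$ it is locally constant and takes at most one nonzero value.

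Call a cell *near* if its double meets $3B\cup3B'$. There are $O(1)$ near cells, all with weight of order $w$. Let $\mathcal Y$ be the family of the other cells on which $\varphi=0$. Every pair of neighbors separated by $\mathcal Y$ contains a near cell. By (7) and (8), $\varphi$ is constant outside a set of $\pi$-measure $O(\Psi w)$. Hence $\operatorname{Var}_\pi(\varphi)\lesssim\Psi w$.

Let $\bar g_B$ be the $m$-average of $g$ on $Z_B$. Testing the Poisson equation with $\varphi$ and using $\pi(f)=0$, we obtain
$$w\,|\bar g_B-\bar g_{B'}|=\Big|\int f\varphi\,d\pi-\int F\cdot\nabla\varphi\,dm\Big|\lesssim(wE)^{1/2}.$$
Finally $w(\bar g_B-g_B)^2\lesssim E$ by (10). This proves (11). $\square$

A Cheeger inequality would normally square the constant in (7). Lemma 2.4 v) allows us to avoid this loss, once the transport cells of each cylinder have been given a common value.

**Proposition 2.7.** *We have $\tau(c)\lesssim\Psi$.*

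*Proof.* If $B$ and $B'$ are neighbors, $3B\cap3B'$ contains a ball of radius $\min(s_B,s_{B'})$, whose $m$-measure is of order $m(B)$. By (10),
$$w_B(g_B-g_{B'})^2\lesssim e(6B)+e(6B').\tag{12}$$
In each family $\mathcal T$ choose one cell $B_0$, and put $\hat g_B=g_{B_0}$ for all $B\in\mathcal T$. For the other cells put $\hat g_B=g_B$. There are $O(1)$ such families, so (10) and (11) give
$$\sum_B\int_B(g-\hat g_B)^2d\pi\lesssim\Psi E.\tag{13}$$

An *edge* $\epsilon$ is a pair of neighbors with $\hat g_B\ne\hat g_{B'}$. Let $w_\epsilon=w_B+w_{B'}$, and let $J_\epsilon$ be the closed interval between the two values. By Lemma 2.4 iv), every edge contains a non-transport cell. By ii) and v), each range $[t,2t]$ thus contains the weights of $O(1)$ edges. In particular only $O(1)$ edges contain a transport cell. From (11) and (12) we get
$$\sum_\epsilon w_\epsilon|J_\epsilon|^2\lesssim E.$$

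Choose $\mu$ such that the families $\{\hat g_B\le\mu\}$ and $\{\hat g_B\ge\mu\}$ both have $\pi$-measure at least $1/2$. For $j\in\mathbb Z$ put
$$I_j=(\mu+2^j,\mu+2^{j+1}),\qquad E_j=\sum_\epsilon w_\epsilon|J_\epsilon\cap I_j|^2,\qquad W_j=C_04^{-j}E_j .$$
Then $\sum_jE_j\lesssim E$. If $E_j>0$, the dyadic count of the weights gives
$$\sum_{w_\epsilon>W_j}|J_\epsilon\cap I_j|\le E_j^{1/2}\sum_{w_\epsilon>W_j}w_\epsilon^{-1/2}\lesssim(E_j/W_j)^{1/2}=C_0^{-1/2}2^j .$$
For a large fixed $C_0$, some $t\in I_j$ therefore lies in no $J_\epsilon$ with $w_\epsilon>W_j$. If $E_j=0$, any $t\in I_j$ has this property.

The family $\mathcal Y=\{\hat g_B>t\}$ separates only edges of weight at most $W_j$. Their total weight is $O(W_j)$, again by the dyadic count. Since $\pi(\mathcal Y^c)\ge1/2$, (7) yields
$$4^j\,\pi\big(\{\hat g_B\ge\mu+2^{j+1}\}\big)\lesssim\Psi E_j .$$
We sum over $j$ and argue in the same way below $\mu$. By bounded overlap, $\sum_B\pi(B)(\hat g_B-\mu)^2\lesssim\Psi E$. Together with (13) this gives
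$$\|g\|^2\le\|g-\mu\|^2\lesssim\Psi E\lesssim\Psi\|f\|\|g\|+\Psi^2\|f\|^2 .$$
So $\|g\|\lesssim\Psi\|f\|$, and smooth functions are dense in $\mathcal H$. $\square$

The main theorem now follows.

**Theorem 2.8.** *Let $M$ be a closed oriented surface and assume (S1) or (S2). Then*
$$\tau(c)\asymp\Phi(c)\qquad\text{for all }c\ge1 .$$
*Consequently, if $\rho:[0,\infty)\to(0,\infty)$ is continuous and $\int_0^c\rho=O(c\rho(c))$, then $V=O(\rho)$ if and only if $\Phi=O(\rho)$. In particular, for $0<a<1$ the following are equivalent :*

- i) $\sup_{\|f\|\le1}\sigma^2_{cb}(f)=O(c^{-a})$ *as* $c\to\infty$;
- ii) *the inequality $(I_a)$ holds.*

*Proof.* By Theorem 2.1 we only need $\tau\lesssim\Phi$. Since $\tau$ is bounded, this is clear for bounded $c$. It is also clear when $b$ has a smooth nonconstant first integral, for then $\inf\Phi>0$. By Lemma 2.3 we may thus assume (S2) and take $c$ large. Proposition 2.7 and Lemma 2.5 give $\tau\lesssim\Psi\lesssim\Phi$. The other assertions follow from (1). $\square$

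### 2.3. The possible rates on surfaces.

For constant drifts on a flat torus, the rates below can be read off from Fourier series. The preceding results give them for every positive genus, metric and potential. A saddle connection of $\omega$ is a straight segment, in any direction, which meets $\Sigma$ exactly at its ends.

**Proposition 2.9.** *Under (S1) or (S2), $\tau(c)\gtrsim c^{-2/3}$ for $c\geq1$. If (S2) holds and all zeros of $\omega$ are simple, then*
$$\tau(c)\lesssim\frac1{D(c)},\qquad D(c)=\min\Big(c^{2/3},\ \inf_v\big(|v|^2+c|v_2|\big)\Big),$$
*where $v$ runs over the holonomies of saddle connections.*

*Proof.* As before we may assume (S2) and $c$ large, so that $\tau\asymp\Psi$. By (8) and $\varrho\gtrsim1$, we have $\Psi\gtrsim s_B^2$ for every cell. Lemma 2.4 i) gives $m(M)\lesssim c\sum_Bs_B^3\lesssim c\max_Bs_B^3$. This proves the lower bound.

For the upper bound, first note that every saddle connection satisfies $c[v]\ge D/3$. Indeed $c[v]\ge c^{2/3}$ if $|v_1|\ge c^{1/3}$ or $|v_2|\ge1$, and otherwise $|v|^2+c|v_2|\le3c[v]$.

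Next, a cell with $n_B>1$ has $|v_1|s\lesssim m(B)\lesssim1$ and $|v_2|<s\lesssim1$. So (6) gives $w_B\gtrsim|v|^2+c|v_2|\ge D$. The last step holds because the boundary of the cylinder contains a parallel saddle connection of length at most $|v|$.

Consider (7) with $W=w(\partial\mathcal Y)$. It suffices to treat $0<W\le\kappa D$ for a small fixed $\kappa$. All cells of $\partial\mathcal Y$ then have $n_B=1$ and $w_B\asymp cs_B$. They therefore lie in $N=\{r<t\}$, where $t=CW/c\le D/(100c)$.

Two different segments of gauge at most $t$ issuing from $\Sigma$ cannot end at the same point. To see this, lift one of them, reversed, to the flat cone at the origin of the other. The lift stays within gauge $2t$ of the vertex, where there is no other preimage of $\Sigma$, so it ends at the vertex. Hence $\overline N$ is a disjoint union of discs, $M\setminus N$ is connected, and $m(N)\lesssim ct^3$.

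All cells meeting $M\setminus N$ thus belong to the same one of the families $\mathcal Y$ and $\mathcal Y^c$, and the other family lies in $N$. For simple zeros, $\varrho$ is at most a constant times the inverse flat distance to $\Sigma$. This implies $\pi(N)\lesssim m(N)^{1/2}$. Finally
$$\pi(N)/W\lesssim(t/c)^{1/2}\lesssim c^{-2/3}\le1/D.\qquad\square$$

**Corollary 2.10.** *Let $M$ be a closed oriented surface of positive genus, with any smooth metric and potential.*

- i) *Every drift satisfying (S1) or (S2) has $\limsup_{c\to\infty}c^{2/3}V(c)>0$.*
- ii) *There is a drift satisfying (S2) with $V(c)\asymp c^{-2/3}$. For each $0<a<2/3$ there is one with $0<\limsup c^aV(c)<\infty$.*
- iii) *Let $\omega$ be a holomorphic one-form with only simple zeros. For almost every $\vartheta$, the drift defined by $\alpha=\operatorname{Im}(e^{i\vartheta}\omega)$ has $V(c)=c^{-2/3+o(1)}$.*

*Proof.* By (1) and Proposition 2.9 there is $\kappa>0$ with $\int_0^TV\ge\kappa T^{1/3}$ for $T\ge1$. This proves i). Since $V$ is nonincreasing, $\kappa T^{1/3}\le\int_0^cV+TV(c)$ for $T\ge c\ge1$. The choice $T=(2\kappa^{-1}\int_0^cV)^3$ gives
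$$V(c)\gtrsim\Big(\int_0^cV\Big)^{-2}.\tag{14}$$

ii) Choose a branched covering $\Pi:M\to\mathbb R^2/\mathbb Z^2$ whose ramification points are simple and lie above $0$. In genus $\gamma\ge2$, take a double cover branched at $2\gamma-2$ rational points and compose it with multiplication by a suitable integer. In genus one, take a diffeomorphism and $\Sigma=\Pi^{-1}(0)$.

Let $\omega=e^{i\vartheta}\Pi^*dz$. The holonomies of all saddle connections lie in $\Lambda=e^{i\vartheta}\mathbb Z^2$. For $v\in\Lambda\setminus\{0\}$ the function $\eta=v_1y-v_2x$ is well defined modulo $1$ on $M$. Using a fixed nonconstant smooth periodic function of $\eta$ as test function gives $\Phi(c)\gtrsim(|v|^2+c|v_2|)^{-1}$. By Proposition 2.9 and Minkowski's theorem,
$$1/\tau(c)\asymp\min_{v\in\Lambda\setminus\{0\}}\big(|v|^2+c|v_2|\big).$$

Given $0<a\le2/3$, put $\nu=2/a-2\ge1$, and choose $\tan\vartheta$ with continued fraction denominators $q_{n+1}\asymp q_n^\nu$. Then $|v_2|\gtrsim|v|^{-\nu}$ on $\Lambda\setminus\{0\}$, and the reverse bound holds along an unbounded sequence. Hence $0<\limsup c^a\tau(c)<\infty$, and (1) transfers this to $V$. For $a=2/3$, (14) gives the lower bound at every $c\ge1$.

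iii) Masur [16] proved that $\omega$ has $O(T^2)$ saddle connections of length at most $T$. By the Borel–Cantelli lemma, for almost every $\vartheta$ and every $\varepsilon>0$, the saddle connections of $e^{i\vartheta}\omega$ satisfy $|v_2|\ge\kappa_\varepsilon|v|^{-1-\varepsilon}$ with some $\kappa_\varepsilon>0$. Proposition 2.9 gives $V(c)=O(c^{-2/(3+\varepsilon)})$, and (14) gives the matching lower bound. $\square$
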